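# A Short Proof of the Regret Bound for Bandits with Known Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-armed bandit problem in which the vector of mean rewards belongs to a known finite set. The main theorem of Bui, Johari, and Mannor's *Clustered Bandits* states that their UCB-KT algorithm has bounded regret when the best arm cannot be confused with another, and logarithmic regret otherwise. We give a short proof for the same algorithm, with the same hypotheses and leading constant, using only Hoeffding's inequality. Both cases come from a single comparison of two UCB indices, in which a quarter of the best arm's exploration bonus is kept in reserve. The argument also applies when the parameter set is estimated by clustering.

## I. INTRODUCTION

In a *multi-armed bandit* (MAB) problem, a decision maker repeatedly selects one of several arms and observes a random reward. When nothing is known about the arms, the cost of learning grows logarithmically with time. Prior information can remove this growth. An online retailer, for instance, may know that its customers fall into a few *types*, and may know how each type responds to each product. It then only has to learn enough about the current customer to choose the right product.

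Bui, Johari, and Mannor [3] proposed the UCB-KT algorithm for this problem and built their exploration-clustering-exploitation schemes on it. The algorithm switches among greedy play, UCB, and round-robin, according to which type matches the data. Their Theorem 1 shows that its regret is bounded or logarithmic, depending on the true type. The bounded case is the delicate one. A wrong type may match the data and trigger UCB, which on its own would keep exploring forever.

This paper makes three contributions. *First*, we prove that theorem from scratch, without invoking any regret bound for UCB. *Second*, we show that the bounded case needs no separate probabilistic argument. The inequality that limits a suboptimal arm to logarithmically many pulls also limits it to sixteen times the number of pulls of the best arm. *Third*, we show that the same proof tolerates errors in the parameter set, which gives a bound for clustered bandits.

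## II. PROBLEM FORMULATION

We use the model of [3, Section III]. The arms are $\mathcal{A}=\{1,\dots,K\}$, with $K\ge2$, and the parameters (types) are $\mathcal{X}=\{1,\dots,N\}$. Under parameter $z$, arm $a$ gives i.i.d. Bernoulli rewards with known mean $\theta_z(a)$. Each $z$ has a unique best arm $a_z^*$, and we write

$$\theta_z^*:=\theta_z(a_z^*),\qquad \Delta_z(a):=\theta_z^*-\theta_z(a).$$

The true parameter $x$ is unknown. A policy that pulls $I_1,\dots,I_T$ has regret $\mathsf{Reg}:=\sum_{t=1}^T\Delta_x(I_t)$. The set of elite arms, and the set of parameters that can be confused with $z$, are

$$\mathcal{E}:=\{a_z^*:z\in\mathcal{X}\},\qquad B(z):=\{y\in\mathcal{X}:\theta_y(a_z^*)=\theta_z^*,\ a_y^*\ne a_z^*\}.$$

Fix $\epsilon>0$ such that any two distinct values among the $\theta_z(a)$, $z\in\mathcal X$, $a\in\mathcal A$, differ by at least $2\epsilon$. Equivalently, their open $\epsilon$-neighborhoods are disjoint, so $\epsilon$ is the $\epsilon^*$ of [3]. In particular, $\epsilon\le1/2$, and $\Delta_x(a)\ge2\epsilon$ for $a\ne a_x^*$.

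*A. Discussion of existing proofs*

Bandits with a finite parameter set, and the role of $B(x)$, go back to Agrawal, Teneketzis, and Anantharam [1]. For UCB-KT itself, the only proof we know is the original one [3, Appendix B]. It splits the pulls of each arm into four sums, and bounds them using last-deviation times and the UCB theorem of Auer, Cesa-Bianchi, and Fischer [2]. The bounded case rests on its inequality (6). This asserts that, over the times at which a wrong parameter triggers UCB, no arm is pulled more often in expectation than the best arm. Only an informal reason is given, and the claim does not follow from [2], since these times depend on the data and the best arm is misestimated at each of them.

Complete finite-time proofs of bounded regret exist for other algorithms, notably UCB-S of Lattimore and Munos [6] and FP-UCB of Panaganti and Kalathil [7]. They proceed in stages. One first proves a tail bound on the numbers of pulls. One then finds a time beyond which $t$ dominates a multiple of $\ln t$, so that the best arm has probably been sampled enough. Finally, one sums the failure probabilities over the later times. The proof below needs none of these stages.

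*B. Our approach*

We discard one set of bad times, of bounded expected size, and argue deterministically at all other times. At those times only a UCB step can select a suboptimal arm $a$. Let $r_t(a)$ denote the exploration bonus. The usual analysis [2] spends the whole bonus of the best arm to cover its estimation error, but three quarters of it suffice. Keeping the last quarter gives

$$r_t(a)>\tfrac12\Delta_x(a)+\tfrac14\,r_t(a_x^*).$$

The first term on the right gives the logarithmic bound. The second gives the constant bound, because $\ln t$ cancels when two bonuses are compared.

The ingredients have precedents. Last-deviation times are used in [3], and the calculation behind the constant $8$ is that of [2]. Jamieson, Malloy, Nowak, and Bubeck [5, Section 4] use a surplus in the bonus to compare numbers of pulls, in order to justify a stopping rule for best-arm identification. Our observation is that the unmodified bonus of UCB-KT already has such a surplus, and that it gives bounded regret directly.

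## III. SINGLE-USER BANDITS WITH A KNOWN PARAMETER SET

*A. The UCB-KT algorithm*

Let $T_t(a)$ be the number of pulls of arm $a$ before time $t$, let $\bar\theta_t(a)$ be their average reward, and put $r_t(a):=\sqrt{2\ln t/T_t(a)}$. We say that $z$ *fits* at time $t$ if $|\bar\theta_t(a)-\theta_z(a)|<\epsilon$ for every arm $a$. The algorithm of [3] pulls each arm once, and then acts as follows at each time $t>K$:

- $C1(z)$: if $z$ fits and $B(z)$ is empty, it pulls $a_z^*$;
- $C2(z)$: if $z$ fits and $B(z)$ is non-empty, it pulls an arm that maximizes the index $\bar\theta_t(a)+r_t(a)$ over $a\in\mathcal{E}$;
- $C3$: if no parameter fits, it pulls arm $((t-1)\bmod K)+1$.

*B. The regret bound*

*Theorem 1 (Upper bound for UCB-KT; [3, Theorem 1]):* Put $\gamma(\epsilon):=K(K+16)\epsilon^{-4}+4$. For every true parameter $x$ and every horizon $T$, UCB-KT satisfies the following:

- if $B(x)$ is empty, then
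$$\mathbb{E}[\mathsf{Reg}]\le\gamma(\epsilon);$$
- if $B(x)$ is non-empty, then
$$\mathbb{E}[\mathsf{Reg}]\le\sum_{a\in\mathcal{E}\setminus\{a_x^*\}}\frac{8}{\Delta_x(a)}\ln T+\gamma(\epsilon).$$

Appendix A contains the whole proof. The additive constant is left unspecified in the statement in [3]. The estimates displayed there add up to order $K^2/\epsilon^4$, as ours does. Some dependence on $K$ is unavoidable, since the first $K$ pulls already cost at least $2\epsilon(K-1)$.

## IV. APPLICATION TO CLUSTERED BANDITS

This section is not needed for Theorem 1. In the clustered problem, the system has only estimates $\hat\theta_z$ of the vectors $\theta_z$. Following [3], let $B(z,\delta)$ be the set of $y\in\mathcal X$ for which there are arms $a\ne a'$ with

$$\theta_z(a')\ge\max_b\theta_z(b)-2\delta,\qquad|\theta_y(a')-\theta_z(a')|\le2\delta,\qquad\theta_y(a)>\theta_y(a')-2\delta.\tag{1}$$

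Define $\hat B(z,\delta)$ in the same way from the estimates. By UCB-ET($\delta$) we mean UCB-KT run on the estimated vectors, with $\hat B(z,\delta)$ in place of $B(z)$. The radius $\epsilon$ of Section II is supplied as an input. If several parameters fit, any of them may be used.

*Theorem 2 (Upper bound for UCB-ET($\delta$)):* Let $0<\delta<\epsilon$, and fix estimates with $|\hat\theta_z(a)-\theta_z(a)|<\delta$ for all $z$ and $a$. Then the expected regret of UCB-ET($\delta$) over $\tau$ steps is at most

$$R(x,\tau):=\gamma(\epsilon-\delta)+\mathbf{1}\big(B(x,2\delta)\ne\emptyset\big)\sum_{a\in\mathcal{E}\setminus\{a_x^*\}}\frac{8}{\Delta_x(a)}\ln\tau .$$

The proof is in Appendix B. Now let $M$ users with independent, uniformly distributed types stay for $\tau$ steps each. Pull arms uniformly at random for the first $M_0$ users, cluster these users, and run UCB-ET($\delta$) afresh for each later user. Suppose that, up to relabeling, the resulting estimates meet the hypothesis of Theorem 2 except with probability $p\le g\le1$. With $\Delta_{\max}:=\max_{x,a}\Delta_x(a)$, the total expected regret is at most

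$$\frac{M_0\tau}{NK}\sum_{x,a}\Delta_x(a)+(M-M_0)\Big(g\tau\Delta_{\max}+\frac{1-g}{N}\sum_xR(x,\tau)\Big).\tag{2}$$

Indeed, the first term is the expected cost of the first $M_0$ users. Each later user costs at most $p\tau\Delta_{\max}+(1-p)\min\{\tau\Delta_{\max},N^{-1}\sum_xR(x,\tau)\}$, which is nondecreasing in $p$.

Bound (2) has the form of [3, Theorem 3], but it is a different statement. That result, whose proof is only sketched, has the exact regret of UCB-KT run with the sets $B(z,2\delta)$ in place of $R$. We do not claim this comparison of exact regrets. We also assume that a valid radius $\epsilon>\delta$ is supplied, because Theorem 2 fails if the radius is recomputed from the estimates. For example, with a single type $(1,0,0)$ estimated as $(1,\delta/3,2\delta/3)$, the recomputed radius is at most $\delta/6$. No parameter ever fits, and the regret is linear.

## APPENDIX

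*A. Theorem 1 and its proof*

Write $a^*:=a_x^*$. Draw the infinite reward sequence of each arm in advance, and let the algorithm run forever. Let $m_s(a)$ be the mean of the first $s$ rewards of arm $a$, so that $\bar\theta_t(a)=m_{T_t(a)}(a)$. Hoeffding's inequality [4] states that, for $u>0$, each of the events $m_s(a)\ge\theta_x(a)+u$ and $m_s(a)\le\theta_x(a)-u$ has probability at most $e^{-2su^2}$.

*Lemma 1:* Let $L_a$ be the least $n\ge1$ such that $|m_s(a)-\theta_x(a)|<\epsilon$ for all $s\ge n$. Let $F$ be the set of times $t\ge2$ such that

$$m_s(a^*)<\theta_x^*-\tfrac34\sqrt{2\ln t/s}\quad\text{for some }1\le s\le t.$$

Then $\mathbb{E}[L_a]\le\epsilon^{-4}$ and $\mathbb{E}|F|\le4$.

*Proof:* We have $L_a\le1+\sum_{s\ge1}s\,\mathbf{1}(|m_s(a)-\theta_x(a)|\ge\epsilon)$. Hence

$$\mathbb{E}[L_a]\le1+2\sum_{s\ge1}se^{-2s\epsilon^2}=1+\frac1{2\sinh^2(\epsilon^2)}\le1+\frac{1}{2\epsilon^4}\le\epsilon^{-4}.$$

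A union bound over $s$ gives $\mathbb{P}(t\in F)\le t\cdot t^{-9/4}$, so $\mathbb{E}|F|\le\int_1^\infty t^{-5/4}\,dt=4$. ∎

The rest of the argument is deterministic. Call arm $b$ *settled* at time $t$ if $T_t(b)\ge L_b$. A settled arm stays settled. Its estimate is within $\epsilon$ of $\theta_x(b)$, so by the choice of $\epsilon$, for every $z$,

$$|\bar\theta_t(b)-\theta_z(b)|<\epsilon\iff\theta_z(b)=\theta_x(b)\qquad(b\text{ settled}).\tag{3}$$

Call $t$ *good* if $t\notin F$ and each of the pulls at times $t,\dots,t+K-1$ is of an arm that is settled when pulled. Arm $b$ is pulled at most $L_b$ times while unsettled. So at most $|F|+K\sum_bL_b$ times are not good, and these include $1,\dots,K$.

Suppose that an arm $a\ne a^*$ is pulled at a good time $t$. In particular, $a$ is settled. We go through the three conditions.

*Condition $C3$ cannot hold.* By (3), pulling a settled arm does not change which parameters fit. So $C3$ would persist through times $t,\dots,t+K-1$, and each arm would be pulled exactly once in this window. Every arm would therefore be settled at time $t$. But then $x$ fits, contradicting $C3$.

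*Condition $C1(z)$ cannot hold.* We would have $a_z^*=a\ne a^*$, and $\theta_x(a)=\theta_z(a)$ by (3). This puts $x$ in the empty set $B(z)$.

*Hence $C2(z)$ holds for some $z$.* Then $a\in\mathcal{E}$, and the index of $a$ is at least that of $a^*\in\mathcal E$. Using $t\notin F$ on the left, and $\bar\theta_t(a)<\theta_x(a)+\epsilon$ with $\epsilon\le\Delta_x(a)/2$ on the right, we get

$$\theta_x^*+\tfrac14r_t(a^*)\;\le\;\bar\theta_t(a^*)+r_t(a^*)\;\le\;\bar\theta_t(a)+r_t(a)\;<\;\theta_x^*-\tfrac12\Delta_x(a)+r_t(a).$$

Thus $r_t(a)$ exceeds both $\Delta_x(a)/2$ and $r_t(a^*)/4$. Equivalently,

$$T_t(a)<\frac{8\ln t}{\Delta_x(a)^2}\qquad\text{and}\qquad T_t(a)<16\,T_t(a^*).\tag{4}$$

*If $B(x)$ is empty, then also $T_t(a^*)<L_{a^*}$.* Otherwise (3) gives $\theta_z(a^*)=\theta_x^*$. Since $z\notin B(x)$, this forces $a_z^*=a^*$. Then $z$ and $x$ have the same best arm and the same best mean, so $B(z)=B(x)=\emptyset$, contradicting $C2(z)$.

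It remains to count. The pulls of $a$ at good times have distinct positive integer values of $T_t(a)$. By (4), there are at most $8\ln T/\Delta_x(a)^2$ of them up to time $T$, and at most $16L_{a^*}$ if $B(x)$ is empty. There are none if $a\notin\mathcal{E}$. Since each pull costs at most $1$,

$$\mathsf{Reg}\le|F|+K\sum_bL_b+\begin{cases}16KL_{a^*}&\text{if }B(x)=\emptyset,\\[4pt]\displaystyle\sum_{a\in\mathcal{E}\setminus\{a^*\}}\frac{8\ln T}{\Delta_x(a)}&\text{otherwise.}\end{cases}$$

Taking expectations and applying Lemma 1 proves Theorem 1. ∎

*B. Theorem 2 and its proof*

Nonzero gaps are at least $2\epsilon>2\delta$, so the estimated vectors have the same best arms as the true ones. We repeat Appendix A with $\epsilon-\delta$ in place of $\epsilon$ in Lemma 1. Three steps need checking.

*Equivalence (3) holds with $\hat\theta_z(b)$ on its left side.* For settled $b$, the quantity $|\bar\theta_t(b)-\hat\theta_z(b)|$ differs by less than $(\epsilon-\delta)+\delta=\epsilon$ from $|\theta_x(b)-\theta_z(b)|$. The latter is either $0$ or at least $2\epsilon$.

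*The exclusion of $C1(z)$ remains valid, because $B(z)\subseteq\hat B(z,\delta)$.* For $y\in B(z)$, the estimates satisfy (1) with $a'=a_z^*$ and $a=a_y^*$.

*If $B(x,2\delta)$ is empty and $\theta_z(a^*)=\theta_x^*$, then $\hat B(z,\delta)$ is empty.* Take $a'=a^*$ in the definition of $B(x,2\delta)$. Every $y$ with $|\theta_y(a^*)-\theta_x^*|\le4\delta$ must have $\theta_y(a)\le\theta_y(a^*)-4\delta$ for all $a\ne a^*$. Therefore

$$\hat\theta_y(a)<\hat\theta_y(a^*)-2\delta\qquad\text{for all }a\ne a^*.\tag{5}$$

Now consider the conditions (1) for the estimates. By (5) with $y=z$, the first condition forces $a'=a^*$. Any $y$ meeting the second then has $|\theta_y(a^*)-\theta_x^*|\le4\delta$, so by (5) it fails the third. Hence $\hat B(z,\delta)$ is empty.

As before, this last step shows that $a^*$ is unsettled under $C2(z)$ whenever $B(x,2\delta)$ is empty. The final count is unchanged. ∎
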